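# On the Limits of Weight Function Selection in Modal Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modal local polynomial regression maximizes a kernel-weighted sum of a weight function of the residuals. In the existing theory the weight function affects only a variance constant, which cannot be reduced under normal errors. We construct one smooth, highly oscillatory weight function that does much more. For almost every sample of fixed size, its global maximizers along a suitable bandwidth sequence maximize, in the limit, any prescribed continuous symmetric function of the normalized kernel weights and the residuals. We then find the best worst-case rate over all weight functions for uniform design, normal errors and truncated squared loss. The kernels are compactly supported and are either Lipschitz and strictly decreasing or decreasing step functions. For integer smoothness $s\ge2$ the rate is $n^{-2s/(2s+1)}$ at every polynomial degree, except that a local constant fit with a $J$-step kernel has $s$ replaced by $\min(s,2J)$. For large $s$, least squares of the same degree is therefore beaten in rate in every case but one: the local constant fit with the uniform kernel. There it cannot be beaten even in the constant.

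**Keywords and Phrases:** M-estimator, Modal Regression, Equivariance, Saturation, Minimax Rate.

**AMS Classification:** 62G08; 62G35; 62G20.

## 1 Introduction

A basic task in nonparametric statistics is to recover $m(x_0)$ from $n$ independent observations of the model

$$Y=m(X)+\varepsilon. \tag{1.1}$$

Local M-estimators replace the squared residual of local least squares by another loss in order to resist outliers; see Fan, Hu and Truong (1994) and Fan and Jiang (2000). The local modal estimator of Yao, Lindsay and Li (2012) maximizes a normal density of the residuals, with a second bandwidth $h_2$. Song, Wang and Yao (2009) (SWY) allow a general weight function $W$. They find that $W$ and $h_2$ change the variance constant but not the leading bias. They then ask whether some $W$ gives a smaller mean squared error than local least squares when the errors are normal.

When $W$ and $h_2$ stay fixed as $n\to\infty$, the classical information inequality rules this out. Later work on the choice of loss has also concerned constants; see Yamasaki and Tanaka (2020), Chacón and Fernández Serrano (2024) and Feng, Kao, Xu and Samworth (2024). The estimator of Young, Shah and Samworth (2026) adapts to the error law, and its gain over local least squares vanishes exactly at the normal law.

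A second line of work shows that few estimators can be represented exactly as M-estimators. Buczolich and Székely (1989) study which weighted averages of order statistics are maximum likelihood estimators of location. Šindelář (1994) shows that the mean and the quantiles are the only L-estimators with nonnegative coefficients and a nontrivial $\psi$-function. Barczy and Páles (2024) characterize the estimators given, at all sample sizes, by the sign change of an additive estimating function.

We show that the picture changes for approximate representation at a fixed sample size. A single smooth weight function, through $h_2$ alone, reproduces the optimization of any continuous symmetric function of the normalized kernel weights and the residuals. In the local constant case it approximates every symmetric, translation equivariant estimator based on these weights and the responses. We use this to determine, for the models and kernels of Section 4, the best rate that any weight function can give. In particular, SWY's question has a positive answer, by a power of $n$, once $m$ is smooth enough and $h_2$ may depend on $n$. These are existence results: the weight function oscillates rapidly and is maximized globally.

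Section 2 sets up the estimator. Section 3 states the approximation theorems, and Section 4 gives the rates and the matching lower bounds. All proofs are in Section 5.

## 2 Modal Local Polynomial and Residual Criteria

Throughout, $X$ has a density $f$, and $\varepsilon$ is independent of $X$ and has a density $g$. Let $K\ge0$ be a kernel. Number the observations with $K((X_i-x_0)/h_1)>0$ as $1,\dots,N$. Let $k=(k_1,\dots,k_N)$ be the vector of these kernel weights, normalized to Euclidean length $\|k\|=1$. For a degree $p\ge0$ put

$$r_i(\beta)=Y_i-\sum_{j=0}^p\beta_j(X_i-x_0)^j .$$

The modal local polynomial estimator is $\hat m=\hat\beta_0$, where $\hat\beta$ is a global maximizer of

$$\sum_{i=1}^N k_i\,W\big(r_i(\beta)/h_2\big). \tag{2.1}$$

In case of ties we take the lexicographically smallest maximizer. Infima over $W$ run over all continuous functions for which this maximizer exists almost surely. All estimators are set to zero when $N\le p+1$. SWY impose the following condition.

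**(w)** $W$ is twice differentiable, $W'(0)=0$ and $W''(0)\ne0$.

For fixed $W$ and $h_2$, their variance formula replaces the error variance $\sigma^2$ by

$$h_2^2\,E[W'(\varepsilon/h_2)^2]\big/[EW''(\varepsilon/h_2)]^2 .$$

For normal errors and a regular $W$, integration by parts gives $EW''(\varepsilon/h_2)=h_2\sigma^{-2}E[\varepsilon W'(\varepsilon/h_2)]$. By the Cauchy–Schwarz inequality the factor is then at least $\sigma^2$. We therefore study the risk itself rather than this expansion. To avoid questions about moments caused by degenerate local designs, we truncate the loss:

$$\mathcal R(T,m)=E_m\min\{(T-m(x_0))^2,1\}.$$

A *criterion* is a continuous function $\Phi(k,r)\in[0,1]$ that is invariant under permutations of the pairs $(k_i,r_i)$. It is defined for every length $N$, every unit vector $k\in(0,\infty)^N$ and every $r\in\mathbb R^N$. It is *sign invariant* if it depends on $r$ only through $|r_1|,\dots,|r_N|$.

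The range $[0,1]$ is no restriction, since a strictly monotone transformation can be applied. Thus least median of squares (Rousseeuw, 1984) and the rank dispersion of Jaeckel (1972) define criteria. A criterion need not be a sum over the observations.

## 3 A Universal Weight Function and Main Results

**Theorem 3.1.** *There is a function $W_*\in C^\infty(\mathbb R)$ that satisfies (w), has its unique maximum at $0$, tends to $-\infty$ as $|t|\to\infty$, and has the following property. For every $p\ge0$ and every criterion $\Phi$ there are bandwidths $b_l\to0$ such that*

$$\Phi\big(k,r(\hat\beta_l)\big)\longrightarrow\sup_\beta\Phi\big(k,r(\beta)\big)\qquad(l\to\infty) \tag{3.1}$$

*for every $N\ge p+2$, Lebesgue almost every $(X_i,Y_i)_{i\le N}$, and every positive unit vector $k$. Here $\hat\beta_l$ is any maximizer of (2.1) with $W=W_*$ and $h_2=b_l$. Moreover:*

*(a) There is an even function $W_{**}$ with the same properties for all sign invariant criteria.*

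*(b) For given $p$ and $\Phi$, (3.1) also holds with $h_2=1$ and a sequence of compactly supported $C^\infty$ probability densities $W_l$ satisfying (w). These can be taken even if $\Phi$ is sign invariant.*

If $\beta\mapsto\Phi(k,r(\beta))$ has a unique, well separated maximizer, then $\hat\beta_l$ converges to it.

The idea of the construction is as follows. A perturbation of $\beta$ can place any $p+1$ residuals on a fine lattice, but for generic data it cannot place $p+2$ there. Many lattices of different meshes then force the residuals to match one member of a finite list of templates. The value of (2.1) records which template was matched.

For $p=0$ there is a complete answer at every sample size. Call a measurable function $T(k,y)$ *equivariant* if it is invariant under permutations of the pairs $(k_i,y_i)$ and satisfies $T(k,y+t\mathbf 1)=T(k,y)+t$. Every modal local constant estimator is of this form.

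**Theorem 3.2.** *Let $p=0$, and fix $n,K,h_1,m,f$ and $g$. For every equivariant $T$ there is a sequence of bandwidths $h_2$ along which the modal estimator with weight $W_*$ converges to $T(k,Y)$ in probability. Consequently*

$$\inf_{h_2}\mathcal R(\hat m_{W_*},m)=\inf_{W,h_2}\mathcal R(\hat m_W,m)=\inf_{T\text{ equivariant}}\mathcal R(T,m).$$

No symmetry, smoothness or moment condition on $g$ is needed. When $m$ is constant, the last quantity is the risk of the Pitman (1939) estimator for our loss.

## 4 Bandwidth and Weight Function Selection

In this section $x_0=0$, the design is supported on $[-1,1]$, and $0<h_1\le1$. We use the following conditions.

**(m)** $m\in\mathcal M_s=\{m\in C^s[-1,1]:|m^{(j)}|\le1,\ 0\le j\le s\}$, where $s\ge2$ is an integer.

**(k)** $K$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere. On $[0,1)$ it is either Lipschitz and strictly decreasing, in which case we put $J=\infty$, or a decreasing step function with $J$ distinct values, each taken on an interval of positive length.

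**(g)** $X$ is uniform on $[-1,1]$ and $\varepsilon\sim N(0,\sigma^2)$.

The Epanechnikov, triangular and tricube kernels have $J=\infty$. The uniform kernel has $J=1$.

Put $s_p=2\lfloor p/2\rfloor+2$. Under (k) and (g), local least squares of degree $p$ has worst-case bias of order $h_1^{s_p}$ for $s\ge s_p$. Its rate is therefore $n^{-2s_p/(2s_p+1)}$, however large $s$ is (Fan and Gijbels, 1996). SWY obtain the same rate for the modal estimator with a fixed $h_2$.

### 4.1 Bandwidth Selection

This saturation is not a property of the modal estimator itself.

**Theorem 4.1.** *Assume (m), and (k) with $J=\infty$. Suppose that $f\in C^s[-1,1]$, $f(0)>0$, $E\varepsilon=0$ and $E\varepsilon^2<\infty$. For any $p\ge0$, take the even weight function $W_{**}$ and $h_1=n^{-1/(2s+1)}$. There are deterministic bandwidths $h_2=h_{2,n}$, which may depend on $s,p,K,f,g$ but not on $m$, such that*

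$$\sup_{m\in\mathcal M_s}\mathcal R(\hat m,m)=O\big(n^{-2s/(2s+1)}\big).$$

For example, take a local linear fit with the Epanechnikov kernel, normal errors and $s=4$. The risk is $O(n^{-8/9})$, against $n^{-4/5}$ for least squares. The weight function makes the nonnegative kernel act as a kernel of higher order.

### 4.2 Weight Function Selection

Define the best worst-case risk of the whole family by

$$\mathcal R_n^*=\inf_{W,h_1,h_2}\ \sup_{m\in\mathcal M_s}\mathcal R(\hat m,m).$$

**Theorem 4.2.** *Assume (m), (k) and (g).*

*(a) If $p\ge1$ or $J=\infty$, then $\mathcal R^*_n\asymp n^{-2s/(2s+1)}$.*

*(b) If $p=0$ and $J<\infty$, then $\mathcal R^*_n\asymp n^{-2s_0/(2s_0+1)}$, where $s_0=\min(s,2J)$.*

*(c) If $p=0$ and $J=1$, then $\mathcal R^*_n\sim\frac54(\sigma^8/9)^{1/5}n^{-4/5}$, and this is attained by local least squares.*

*The rates in (a) and (b) are attained by $W_*$. They are also attained by compactly supported densities that satisfy (w) and depend on $n$.*

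Thus for $s>s_p$ a suitable weight function beats least squares by a power of $n$, unless $p=0$ and the kernel is uniform. In that case no weight function improves even the worst-case constant. For local constant fits, the gain requires a weight function that is not concave.

**Theorem 4.3.** *Assume (m), (k) and (g), and let $p=0$. There is $c>0$ such that $\sup_{m\in\mathcal M_s}\mathcal R(\hat m,m)\ge cn^{-4/5}$ for all $n,h_1,h_2$ and all concave $W$.*

The upper bounds concern $m(x_0)$ only, not its derivatives. They say nothing about local maximizers, such as those found by the EM algorithm. Our weight functions are not unimodal, and we do not know whether a unimodal one can beat least squares in rate under normal errors.

## 5 Proofs of the Main Results

Let $D_l$ be the compact set of pairs $(k,r)$ with $2\le N\le l$, $\|k\|=1$, $\min_i k_i\ge1/l$ and $\|r\|_\infty\le l+1$. In the first two proofs, sets of samples are measured by the standard normal law on $\mathbb R^{2N}$.

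**Lemma 5.1.** *Fix $p\ge0$, $l\ge p+2$, a criterion $\Phi$ and $\theta\in(0,1)$. Put $\gamma=1/(3l^2)$ and $R=l+1$. There exist*

- *a number $\zeta\in(0,1)$;*
- *a smooth function $0\le V\le1+2\gamma$, compactly supported in $(-R,R)$ and zero on $[-\zeta/2,\zeta/2]$;*
- *sets $G_N\subset\mathbb R^{2N}$ of measure at least $1-\theta$, for $p+2\le N\le l$,*

*with the following property. Let $\tilde V$ satisfy*

$$\tilde V\le1+3\gamma\ \text{ for }|t|<\zeta,\qquad \tilde V=V\ \text{ for }\zeta\le|t|\le R,\qquad \tilde V\le0\ \text{ for }|t|>R. \tag{5.1}$$

*Suppose that the sample is in $G_N$, that $\min_i k_i\ge1/l$, and that $\|r(\beta)\|_\infty\le l$ for some $\beta$. Then every maximizer $\hat\beta$ of $\sum_i k_i\tilde V(r_i(\cdot))$ satisfies $\|r(\hat\beta)\|_\infty\le R$ and*

$$\Phi(k,r(\hat\beta))\ge\Phi(k,r(\beta))-3\theta .$$

*If $\Phi$ is sign invariant, $V$ can be taken even.*

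**Proof.** *Step 1: templates.* By uniform continuity, choose $\delta\in(0,1/(4l))$ so that $\Phi$ differs by at most $\theta$ between points of $D_l$ with $\|k-k'\|\le\delta$ and $\|r-r'\|_\infty\le3\delta$. Put $\omega=\delta^2/4$.

Choose finitely many *templates* $c=(\kappa^c,\rho^c)\in D_l$, with lengths $N_c\ge p+2$ and $\|\rho^c\|_\infty\le l$. Choose them so that every $(k,r)\in D_l$ with $N\ge p+2$ and $\|r\|_\infty\le l$ has a template of the same length with

$$\|k-\kappa^c\|^2\le\omega\theta,\qquad\|r-\rho^c\|_\infty\le\delta. \tag{5.2}$$

A *slot* is a pair $(c,i)$ with $i\le N_c$. Its *height* is

$$a_{c,i}=1+\gamma\,(1+\omega\Phi(c))\,\kappa_i^c\in(1,1+2\gamma].$$

A *label* is a choice, for every template $c$, of a subset of $\{1,\dots,N_c\}$ of size $p+1$. Number all the labels $j=1,\dots,d$, and write $S(j,c)$ for the chosen subsets. The slot $(c,i)$ *carries* $j$ if $i\in S(j,c)$. Any set of slots with at most $p+1$ members from each template carries a common label.

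*Step 2: lattices.* Choose $\Gamma\ge1$ so large that, for each $N$ with $p+2\le N\le l$, the following holds outside a set of measure $\theta/2$. The $X_i$ are distinct, and

$$\max_{i\le N}|P(X_i)|\le\Gamma\max_{i\in I}|P(X_i)| \tag{5.3}$$

for all $I$ of size $p+1$ and all polynomials $P$ of degree at most $p$.

Put $\lambda_1=\delta/(2\Gamma)$. Given $\lambda_j$, we choose $\eta_j\in(0,\lambda_j]$ and set

$$A_j=\{t\in[-R,R]:\operatorname{dist}(t,\lambda_j\mathbb Z)<\eta_j\},\qquad\lambda_{j+1}=\eta_j/(4\Gamma).$$

We take $\eta_j$ so small that, for each such $N$ and outside a set of measure $\theta/(2d)$,

$$\text{no }\beta\text{ puts }p+2\text{ of the residuals in }A_j. \tag{5.4}$$

To see that this is possible, let $I$ have size $p+2$. Let $\Delta_I$ be the divided difference at the points $(X_i)_{i\in I}$, normalized so that its absolute coefficients sum to one. Then $\Delta_I(r(\beta))=\Delta_I(Y)$ for every $\beta$. If the residuals indexed by $I$ lie in $A_j$, then $|\Delta_I(Y)-\Delta_I(z)|<\eta_j$ for one of the finitely many $z\in(\lambda_j\mathbb Z\cap[-R-1,R+1])^I$. Given the design, $\Delta_I(Y)$ has a continuous distribution. So the measure of this event tends to zero with $\eta_j$.

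Let $G_N$ be the set where the $X_i$ are distinct, (5.3) holds, and (5.4) holds for all $j$. Put $\zeta=\eta_d$, and call $(-\zeta,\zeta)$ the *core*. The core lies in every $A_j$.

*Step 3: the function $V$.* Define the open *slot sets*

$$B_{c,i}=\{t:|t-\rho^c_i|<3\delta,\ \ \operatorname{dist}(t,\lambda_j\mathbb Z)<\eta_j\text{ for all }j\text{ carried by }(c,i)\}.$$

Define compact sets $B'_{c,i}\subset B_{c,i}$ in the same way, with the bounds $\le2\delta$ and $\le\eta_j/2$. Take a smooth function $V_0$ with

$$\max_{c,i}a_{c,i}1_{B'_{c,i}}\le V_0\le\max_{c,i}a_{c,i}1_{B_{c,i}}.$$

For instance, list the distinct heights as $a^{(1)}<a^{(2)}<\cdots$, put $a^{(0)}=0$, and take $V_0=\sum_q(a^{(q)}-a^{(q-1)})\chi_q$. Here $\chi_q$ is a smooth cutoff that equals one on the sets $B'$ of height at least $a^{(q)}$ and is supported in the union of the corresponding sets $B$.

Multiply $V_0$ by an even cutoff that is zero on $[-\zeta/2,\zeta/2]$ and one outside the core. This gives $V$. In the sign invariant case, replace each $B$ and $B'$ by its union with its reflection and use even cutoffs. The inclusions $B_{c,i}\subset A_j$ for carried labels still hold.

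On $G_N$ we have the following fact.

(∗) *Suppose that every residual of some fit lies in the core or in a slot set. Then none lies in the core. Moreover, in any assignment of the residuals to slots whose sets contain them, the slots are distinct and belong to one template.*

Suppose not. Then we can select $p+2$ residuals that include one in the core, or two with the same slot, or two with slots from different templates. The selected residuals outside the core occupy at most $p+1$ distinct slots of each template. These slots carry a common label $j$. Hence all $p+2$ residuals lie in $A_j$, contradicting (5.4).

*Step 4: a good fit exists.* Let $c$ satisfy (5.2) for $(k,r(\beta))$. For $j=1,\dots,d$ in turn, adjust the fitted polynomial by interpolation so that the residuals indexed by $S(j,c)$ move to nearest points of $\lambda_j\mathbb Z$. By (5.3), step $j$ moves every residual by at most $\Gamma\lambda_j$.

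Since $\lambda_{j+1}\le\lambda_j/4$, the total movement is at most $2\Gamma\lambda_1=\delta$. The movement after step $j$ is at most $2\Gamma\lambda_{j+1}=\eta_j/2$. The final fit $\beta^*$ therefore has $r_i(\beta^*)\in B'_{c,i}$ for all $i$, and by (∗) its residuals avoid the core. As $\langle k,\kappa^c\rangle\ge1-\omega\theta/2$,

$$\sum_ik_i\tilde V(r_i(\beta^*))\ge\sum_ik_ia_{c,i}\ge\|k\|_1+\gamma\big(1+\omega\Phi(c)-\omega\theta\big)>\|k\|_1. \tag{5.5}$$

*Step 5: the maximizer.* We have $\tilde V\le1+3\gamma$ everywhere, and $\tilde V\le0$ outside the core and the slot sets. A fit with a residual outside these sets has value at most $(1+3\gamma)(\|k\|_1-1/l)\le\|k\|_1$. By (5.5), $\hat\beta$ has no such residual, so (∗) applies.

Assign to each $r_i(\hat\beta)$ a highest slot whose set contains it. These slots have the form $(c',\pi(i))$ with $\pi$ injective. Let $\tilde k\in\mathbb R^{N_{c'}}$ have entry $k_i$ in position $\pi(i)$ and zeros elsewhere, and put $e=\|\tilde k-\kappa^{c'}\|$. Then $\langle\tilde k,\kappa^{c'}\rangle=1-e^2/2$, so

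$$\sum_ik_i\tilde V(r_i(\hat\beta))\le\sum_ik_ia_{c',\pi(i)}\le\|k\|_1+\gamma\big(1+\omega\Phi(c')-e^2/2\big).$$

Comparison with (5.5) gives $\Phi(c')\ge\Phi(c)-\theta$ and $e^2\le4\omega=\delta^2$. Every entry of $\kappa^{c'}$ is at least $1/l>\delta$, so $\tilde k$ has no zero entry and $\pi$ is a bijection.

After a permutation, and sign changes in the even case, $k$ is within $\delta$ of $\kappa^{c'}$ and $r(\hat\beta)$ is within $3\delta$ of $\rho^{c'}$. Therefore

$$\Phi(k,r(\hat\beta))\ge\Phi(c')-\theta\ge\Phi(c)-2\theta\ge\Phi(k,r(\beta))-3\theta. \qquad\square$$

**Proof of Theorem 3.1.** We place the functions of Lemma 5.1 on disjoint scales, as in constructions of universal functions going back to Birkhoff (1929).

For each $l$, choose a countable family of criteria that is uniformly dense on $D_l$ among all criteria. Enumerate by $\nu=1,2,\dots$ all triples $(p,l,\Phi')$ with $l\ge p+2$ and $\Phi'$ in the $l$-th family. Apply the lemma to the $\nu$-th triple with $\theta=2^{-\nu}$, obtaining $V_\nu,\gamma_\nu,\zeta_\nu,R_\nu$ and $G_{N,\nu}$.

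Put $t_0=2$ and $L_0=1$. On $[-t_0,t_0]$ let $W_*$ be smooth and even, equal to $-t^2$ near zero, negative for $t\ne0$, and equal to $-L_0$ near the endpoints. Recursively define

$$\alpha_\nu=L_{\nu-1}/\gamma_\nu,\qquad L_\nu=(1+3\gamma_\nu)\alpha_\nu,\qquad\Lambda_\nu=2(t_{\nu-1}+1)/\zeta_\nu,\qquad t_\nu=\Lambda_\nu R_\nu .$$

As $|t|$ runs from $t_{\nu-1}$ to $t_{\nu-1}+1$, let $W_*$ decrease smoothly from $-L_{\nu-1}$ to $-L_\nu$, being constant near both ends. For $t_{\nu-1}+1\le|t|\le t_\nu$ put

$$W_*(t)=-L_\nu+\alpha_\nu V_\nu(t/\Lambda_\nu).$$

The pieces join smoothly. Since $V_\nu\le1+2\gamma_\nu$, we have $W_*\le-L_{\nu-1}$ on both new pieces. Also $L_\nu$ increases to infinity. So $W_*$ has the stated shape, and

$$\tilde V_\nu(t)=\big(W_*(\Lambda_\nu t)+L_\nu\big)/\alpha_\nu$$

satisfies (5.1) for the $\nu$-th triple. Maximizing $\sum_i k_i\tilde V_\nu(r_i)$ is the same as maximizing (2.1) with $h_2=1/\Lambda_\nu$.

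Now fix $p$ and $\Phi$. For each $l\ge p+2$, choose $\nu(l)$ whose triple is $(p,l,\Phi')$ with $\sup_{D_l}|\Phi'-\Phi|\le1/l$. Put $b_l=1/\Lambda_{\nu(l)}$. The $\nu(l)$ are distinct, so $b_l\to0$. By the Borel–Cantelli lemma, almost every sample of length $N$ lies in $G_{N,\nu(l)}$ for all large $l$. For such a sample and any fixed $k$ and $\beta$, the lemma gives, for all large $l$,

$$\Phi(k,r(\hat\beta_l))\ge\Phi(k,r(\beta))-3\cdot2^{-\nu(l)}-2/l .$$

This proves (3.1).

For (a), use only sign invariant criteria and even $V_\nu$. For (b), add to $V_{\nu(l)}$ an even smooth bump with values in $[0,1]$, supported in $|t|<\zeta_{\nu(l)}/2$ and equal to $1-t^2$ near zero. The sum satisfies (5.1) and (w). Normalizing it to a density does not change the maximizers. □

**Proof of Theorem 3.2.** Given $N$, the retained observations have an absolutely continuous, exchangeable law. If $T$ is continuous, take $\Phi(k,r)=\exp(-|T(k,r)|)$. Then $\Phi(k,r(\beta))=\exp(-|T(k,Y)-\beta_0|)$, and (3.1) gives almost sure convergence to $T$.

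In general, write $T(k,y)=\bar y+T(k,y-\bar y\mathbf 1)$. For each $N\le n$, Lusin's theorem approximates the second term in probability by continuous functions of $(k,y-\bar y\mathbf 1)$. By exchangeability, averaging these over permutations preserves the convergence. A diagonal argument proves the first claim. The risk identity follows because the loss is bounded and continuous and every modal estimator is equivariant. □

The next lemma transfers risk bounds from criteria to modal estimators.

**Lemma 5.2.** *In the setting of Section 4, fix $n,h_1,p$, a criterion $\Phi$ and $\alpha>0$. Suppose that for each $m\in\mathcal M_s$ there is a random variable $\Xi\in[0,1]$, with $E_m\Xi^2\le\alpha$ and $\Xi=1$ when $N\le p+1$, such that*

$$\limsup_l\min\{|\beta_{l,0}-m(0)|,1\}\le\Xi$$

*for every sequence $\beta_l$ satisfying (3.1). Then the estimators $\hat m_l$ that Theorem 3.1 provides for $\Phi$ satisfy $\sup_m\mathcal R(\hat m_l,m)\le2\alpha$ for all large $l$.*

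**Proof.** Fatou's lemma gives $\limsup_l\mathcal R(\hat m_l,m)\le\alpha$ for each $m$. For any estimator $T$ and $\|m-m'\|_\infty\le a$,

$$|\mathcal R(T,m)-\mathcal R(T,m')|\le2a+n\sup_{|t|\le a}\int|g(y-t)-g(y)|\,dy .$$

The right side tends to zero with $a$, and $\mathcal M_s$ is totally bounded in the uniform norm. The bound is therefore uniform in $m$. □

From now on $h=h_1$, $u_i=X_i/h$, and $U$ is uniform on $(-1,1)$. Constants do not depend on $n$ or on $m\in\mathcal M_s$.

**Proof of Theorem 4.1.** We treat at the same time the case $p=0$, $J<\infty$, $s\le2J$ with uniform design, which is needed for Theorem 4.2. Let $h=n^{-1/(2s+1)}$. Put $q=p+s$ if $J=\infty$, and $q=J$ otherwise.

We first find a polynomial $Q$ such that $K^*(u)=Q(K(u)/K(0))$ is a higher order kernel, in the sense of Gasser, Müller and Mammitzsch (1985):

$$\int_{-1}^1K^*(u)u^j\,du=1_{\{j=0\}},\qquad0\le j\le2q-1. \tag{5.6}$$

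The odd moments vanish by symmetry. It suffices to show that the $q$ even moments are linearly independent functionals of $Q$. If they were not, some nonzero polynomial $P$ of degree less than $q$ would satisfy $\int_0^1Q(K(u)/K(0))P(u^2)\,du=0$ for all $Q$. The image of the signed measure $P(u^2)\,du$ under $K$ would then vanish. So $P(u^2)$ would integrate to zero over $q$ disjoint subintervals of $(0,1)$: the steps if $J<\infty$, and any $q$ intervals otherwise. This gives $P$ at least $q$ zeros, a contradiction.

Put $\tau=h^{s-1}$ and

$$w_i=Q\big(k_i/\max_jk_j\big)+\tau .$$

Let $\Phi$ be an increasing transformation of $-\sum_iw_ir_i^2$. This criterion is sign invariant. Write $n_h=nhf(0)\asymp h^{-2s}$ and $\hat\mu_j=n_h^{-1}\sum_iw_iu_i^j$.

Outside an event of probability $\exp(-ch^{-s})$ we have $\min_i|u_i|\le h^s$. Then $w_i=K^*(u_i)+\tau+O(h^s)$ uniformly in $i$. For $j\le2p+s-1$, (5.6) and a Taylor expansion of $f$ give

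$$E\,n_h^{-1}\sum_iK^*(u_i)u_i^j=1_{\{j=0\}}+O(h^s).$$

By Bernstein's inequality, these sums and the sums $n_h^{-1}\sum_iu_i^j$ are within $h^s\log n=o(\tau)$ of their means, with probability $1-O(1/n)$. Hence, on an event that depends only on the design and has probability $1-O(1/n)$, we have $N\asymp n_h$ and

$$\hat\mu_j=1_{\{j=0\}}+\tau\Big(\int_{-1}^1u^j\,du+o(1)\Big),\qquad j\le2p+s-1. \tag{5.7}$$

Let $e_1$ be the first unit vector. On this event $A=(\hat\mu_{a+b})_{0\le a,b\le p}$ equals $e_1e_1^T+\tau B$, where $B$ tends to a positive definite matrix. So $\Phi(k,r(\beta))$ has a unique, well separated maximizer $\tilde\beta$, and

$$v=A^{-1}e_1=\frac{B^{-1}e_1}{\tau+e_1^TB^{-1}e_1}$$

is bounded. With $z_i=(1,u_i,\dots,u_i^p)^T$,

$$\tilde\beta_0-m(0)=v^Tn_h^{-1}\sum_iw_iz_i\{\varepsilon_i+m(hu_i)-m(0)\}.$$

The noise term has conditional second moment $O(1/n_h)=O(h^{2s})$. Expand $m(hu)-m(0)$ to order $s-1$. By (5.7), $\hat\mu_j=O(\tau)$ for $j\ge1$, so the remaining term is $O(h\tau+h^s)=O(h^s)$. Apply Lemma 5.2 with $\Xi=\min\{|\tilde\beta_0-m(0)|,1\}$ on the event and $\Xi=1$ off it. □

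**Proof of Theorem 4.2.** *Upper bounds for $p=0$ or $J=\infty$.* The preceding proof applies with $W_*$ or with the densities of Theorem 3.1(b). In case (b) of the theorem, use it with $s_0$ in place of $s$, noting that $\mathcal M_s\subset\mathcal M_{s_0}$.

*Upper bound for $p\ge1$.* Now the kernel weights may carry no information about the design. Instead we tilt the fitted polynomial, so that the distribution of the residuals reveals $m(0)$. The use of Hermite moments goes back to mixture estimation (Lindsay, 1989). Recovering a monotone function from unordered noisy values is the subject of Rigollet and Weed (2019).

Let $h=n^{-1/(2s+1)}$. Let $\mathcal P$ be the space of polynomials of degree at most $q=\max(p,s-1)$, with a fixed norm. Put $\iota(u)=u$ and $M_j(F)=EF(U)^j$.

The map $(M_1,\dots,M_{q+1})$ has derivative $G\mapsto(jE[U^{j-1}G(U)])_{j\le q+1}$ at $\iota$, and this is invertible on $\mathcal P$. By the inverse function theorem, $F(0)$ is a Lipschitz function of these moments for $F$ near $\iota$. Extend this function to a Lipschitz function $\Psi$ on $\mathbb R^{q+1}$. The reflection $u\mapsto-u$ preserves both the moments and $F(0)$. Hence

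$$\Psi(M(F))=F(0)\quad\text{on an open neighborhood }\mathcal O\text{ of }\{\iota,-\iota\}. \tag{5.8}$$

There are $d\ge q+1$ and $\rho\in(0,1/4)$ such that, for $F\in\mathcal P$ and $M=(M_1,\dots,M_d)$,

$$\|M(F)-M(\iota)\|_\infty\le3\rho\ \Longrightarrow\ F\in\mathcal O. \tag{5.9}$$

Otherwise, since $M_2$ bounds the norm, compactness gives some $F\notin\mathcal O$ with all the moments of $\iota$. Then $F(U)$ is uniform on $(-1,1)$. A critical point of $F$ in $[-1,1]$ would be incompatible with a bounded density. So $F$ is monotone and equals $\pm\iota$, a contradiction. In what follows, $\Psi$ acts on the first $q+1$ coordinates.

Let $H_j$ be the Hermite polynomials normalized by $EH_j(\varepsilon+t)=t^j$, and put $\hat M_j(r)=N^{-1}\sum_iH_j(r_i)$. Take the criterion

$$\Phi(k,r)=\exp\big\{-|\Psi(\hat M(r))|-\big(\|\hat M(r)-M(\iota)\|_\infty-\rho\big)_+\big\}.$$

We have $r_i(\beta)=\varepsilon_i+F_\beta(u_i)+O(h^s)$, where

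$$F_\beta(u)=\sum_{j<s}\frac{m^{(j)}(0)}{j!}h^ju^j-\sum_{j\le p}\beta_jh^ju^j\in\mathcal P,\qquad F_\beta(0)=m(0)-\beta_0 .$$

Put

$$\xi=h^s+\max_{a\le2d,\ b\le qd}\Big|N^{-1}\sum_i\varepsilon_i^au_i^b-E\varepsilon^aU^b\Big| .$$

Then $E(\xi^2\mid N)\le C(h^{2s}+1/N)$. We work on the event $\{N\ge nh/2,\ \xi\le c\}$ for a small constant $c$. Its complement has probability $O(h^{2s})$ by Chebyshev's inequality. Expanding $H_j(\varepsilon+F(u))$ in powers of $\varepsilon$ and $u$ shows that, for each fixed $C_0$,

$$\|\hat M(r(\beta))-M(F_\beta)\|_\infty\le C\xi\quad\text{whenever }\|F_\beta\|\le C_0. \tag{5.10}$$

We first show that $\sup_\beta\Phi=1$. Choose $a>0$ so that $\|M(t+\iota)-M(\iota)\|_\infty\le\rho/2$ for $|t|\le a$. Since $p\ge1$, there is a continuous path $\beta(t)$ with $F_{\beta(t)}=t+\iota+O(h^2)$. For small $c$ and large $n$, (5.8)–(5.10) show that along this path $\|\hat M-M(\iota)\|_\infty\le\rho$ and $\Psi(\hat M)=t+O(\xi+h^2)$. So $\Psi(\hat M)$ changes sign on $[-a,a]$, and $\Phi=1$ at some point of the path.

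Now suppose that $\Phi(k,r(\beta))\ge e^{-\eta}$ with $\eta\le\rho$. The bound on $\hat M_2$ gives $N^{-1}\sum_ir_i^2\le\sigma^2+1$, so $N^{-1}\sum_iF_\beta(u_i)^2$ is bounded. For small $c$ the empirical Gram matrix of $1,u,\dots,u^q$ is uniformly positive definite. Hence $\|F_\beta\|\le C_0$ for a constant $C_0$ that does not depend on $c$. By (5.10) and (5.9), $F_\beta\in\mathcal O$, and so

$$|\beta_0-m(0)|=|\Psi(M(F_\beta))|\le\eta+C\xi .$$

Lemma 5.2, with $\Xi=\min(C\xi,1)$ on the event and $\Xi=1$ off it, gives the bound $O(h^{2s})$.

*Lower bounds in (a) and (b).* We use two standard facts.

First, suppose that the laws of the data used by $T$ under $m_0$ and $m_1$ have $\chi^2$-divergence at most one, and that $|m_0(0)-m_1(0)|=a\le1$. Then one of the two risks of $T$ is at least $a^2/16$.

Second, let $\mu$ be a random variable independent of $\varepsilon$ with $|\mu|\le a\le C$, and let $\mu'$ be an independent copy. The $\chi^2$-divergence of the law of $\mu+\varepsilon$ from that of $\varepsilon$ is

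$$Ee^{\mu\mu'/\sigma^2}-1=\begin{cases}O(a^2)&\text{in general},\\O(a^4)&\text{if }E\mu=0.\end{cases} \tag{5.11}$$

Compare $m_0=0$ with a smooth bump of width $n^{-1/(2s+1)}$ and height $cn^{-s/(2s+1)}$. This gives the classical bound $cn^{-2s/(2s+1)}$ for all estimators (Stone, 1980), and completes (a).

Now let $p=0$ and $J<\infty$. Whatever $W$ and $h_2$ are, $\hat m$ depends only on the $n$ independent pairs $(K(X_i/h),\,Y_i1_{\{|X_i|<h\}})$. Choose a nonzero even polynomial $P$ of degree at most $2J$ that integrates to zero over each of the $J$ steps of $K$. It has $2J$ nonzero roots, so $P(0)\ne0$.

For a small $c$, put $a=c\min(h^{2J},n^{-1/4})$ and $m_1(x)=aP(x/h)$. Then $m_1\in\mathcal M_s$. By (5.11), each pair has divergence $O(a^4)$ from its law under $m_0=0$, so the divergence for the whole sample is at most one. The constant alternative $m_1=c\min\{1,(nh)^{-1/2}\}$ also has divergence at most one. Therefore

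$$\sup_m\mathcal R(\hat m,m)\ge c\max\big\{\min(h^{4J},n^{-1/2}),\ \min(1,(nh)^{-1})\big\}\ge c\,n^{-4J/(4J+1)}. \tag{5.12}$$

Together with the classical bound, this proves (b).

*Proof of (c).* The choice $W(t)=-t^2$ gives the mean of the $N$ responses. If $n^{1/5}h\to\kappa\in(0,\infty)$, its bias is at most $h^2/6$ and its variance is $(1+o(1))\sigma^2/(nh)$. Hence

$$\limsup n^{4/5}\sup_m\mathcal R\le\kappa^4/36+\sigma^2/\kappa. \tag{5.13}$$

The minimum over $\kappa$, attained at $\kappa^5=9\sigma^2$, is the stated constant.

Conversely, take any sequence $(W,h_1,h_2)$ with worst-case risk $O(n^{-4/5})$. By (5.12), $h\asymp n^{-1/5}$. Passing to a subsequence, assume that $n^{1/5}h\to\kappa$. Let $m_\pm(x)=\pm x^2/2$. Given $N$, the responses are independent copies of $\varepsilon\pm h^2U^2/2$. By (5.11), their joint law is within $O((nh^8)^{1/2})=o(1)$, in total variation, of that of a sample from $N(\pm h^2/6,\sigma^2)$.

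The weights $k_i$ are equal, so $\hat m=\bar Y+T_0$, where $T_0$ is a translation invariant function of the responses. For normal samples of given size, $T_0$ is independent of $\bar Y$ and has the same law for both signs. Thus for every $A>0$, with $Z$ standard normal,

$$\liminf n^{4/5}\sup_m\mathcal R\ge\inf_t\frac12\sum_\pm E\min\big\{(\sigma\kappa^{-1/2}Z\pm\kappa^2/6+t)^2,A\big\}.$$

The function under the infimum is continuous in $t$ on the compact interval $[-\infty,\infty]$ and increases with $A$. As $A\to\infty$, its minimum therefore tends to the minimum of its limit, which is the right side of (5.13). □

**Proof of Theorem 4.3.** If $P(N\ge2)<1/2$, the risk at $m=1$ is at least $1/2$. So assume that $P(N\ge2)\ge1/2$.

For concave $W$, the right derivative of (2.1) in $\beta_0$ is nondecreasing in each $Y_i$. On $\{N\ge2\}$, the estimator $\hat m$ is therefore nondecreasing in each response, as well as translation equivariant.

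Put $a=cn^{-2/5}$, $m_0=0$, $m_1(x)=x^2/2$ and $m_2=\max(m_1,a)$. One observation has divergence $O(a^{5/2})$ between $m_2$ and $m_1$. For small $c$, the two sample laws are thus within $1/4$ in total variation. Since $m_2\ge m_0+a$, monotonicity and equivariance give

$$P_{m_0}(\hat m>-a/2,\ N\ge2)\le P_{m_2}(\hat m>a/2)\le P_{m_1}(\hat m>a/2)+1/4 .$$

Hence $P_{m_0}(\hat m\le-a/2)+P_{m_1}(\hat m>a/2)\ge1/4$. Both $m_0$ and $m_1$ belong to $\mathcal M_s$ and vanish at zero, so one of their risks is at least $a^2/32$. □
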